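\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\nn}{\mathfrak n}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[An inverse problem for optimal switching]{An inverse problem for optimal switching with signed costs and non-local operators: uniqueness and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an inverse problem for the optimal switching problem with dynamic programming equation
\[
\min\Bigl\{-\Hc u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{ij})\Bigr\}=0,\qquad c_{ij}=k_{ij}(x,t)+p_i(t)-p_j(t).
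\]
The possibly degenerate non-local operator $\Hc$, the dimension of the state, the payoffs and the costs $k_{ij}$ are unknown. One chooses a subsidy schedule $p$, depending on time only, and records one number, the change in the optimal value at time zero. We assume bounded smooth data and a uniformly strict triangle inequality for $k$. We prove that these numbers determine, modulo gauge, the law of the switching costs along the hidden state process. If one round trip has a cost independent of $x$, or if there are no jumps, they determine the joint law of the costs, the running payoffs, and all iterates of $\Hc$ applied to these payoffs. Each finite-dimensional distribution depends H\"older continuously on the measurements. Among models in which the recovered quantities separate states, the whole model is determined up to gauge and a change of state variable. Under either of the two conditions above, separation holds after a generic time-dependent perturbation of one payoff, in every dimension and already for two modes.
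\end{abstract}

\maketitle

\section{Introduction and statement of main results}

\noindent Our subject is an inverse problem attached to the system
\begin{equation}\label{sys}
\begin{aligned}
&\min\Bigl\{-\Hc u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{ij})\Bigr\}=0\quad\text{in }\R^N\times[0,T),\\
&u_i(\cdot,T)=g_i,\qquad i\in\{1,\dots,d\},
\end{aligned}
\end{equation}
where $d\ge2$ and
\begin{align*}
\Hc\phi={}&\partial_t\phi+\tfrac12\operatorname{tr}(\sigma\sigma^*D^2\phi)+a\cdot D\phi\\
&+\int\bigl(\phi(x+\eta(x,t,z),t)-\phi(x,t)-1_{\{|z|\le1\}}\eta(x,t,z)\cdot D\phi\bigr)\nu(dz).
\end{align*}
This operator is the space-time generator of
\[
dX_t=a(X_t,t)\,dt+\sigma(X_t,t)\,dB_t+\int\eta(X_{t-},t,z)\,\tilde N(dt,dz).
\]
Here $B$ is a Brownian motion and $\tilde N$ is an independent Poisson random measure of intensity $\nu(dz)dt$, compensated on $\{|z|\le1\}$. The initial state $X_0$ is a point or, more generally, a random vector independent of both. We write $(\F_t)$ for the augmented filtration of $X_0$, $B$ and $\tilde N$.

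System \eqref{sys} is the dynamic programming equation of a plant which earns at rate $\psi_i$ in mode $i$ and pays $c_{ij}$ to pass from mode $i$ to mode $j$. Fix an initial mode $i_0$. A \emph{strategy} consists of stopping times $\tau_1\le\tau_2\le\dots$ with values in $[0,T]\cup\{\infty\}$ and $\F_{\tau_n}$-measurable modes $i_n\ne i_{n-1}$, such that the number $\nn$ of finite $\tau_n$ is integrable. If $\mu_t$ is the mode after all switches made up to and including time $t$, the expected profit is
\begin{equation}\label{profit}
E\Bigl[\int_0^T\psi_{\mu_t}(X_t,t)\,dt-\sum_{n\le\nn}c_{i_{n-1}i_n}(X_{\tau_n},\tau_n)+g_{\mu_T}(X_T)\Bigr].
\end{equation}

Lundstr\"om, Nystr\"om and Olofsson \cite{LNO} developed the viscosity theory of \eqref{sys} for costs of either sign depending on $(x,t)$. Their motive was that a government may pay a plant to change its mode. Such a government seldom knows the plant's payoffs and costs, or even which random factors drive them, and it cannot make its payments depend on factors that it does not see. We ask how much it can learn from the effect of the payments.

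Accordingly, we take
\[
c_{ij}(x,t)=k_{ij}(x,t)+p_i(t)-p_j(t),\qquad p\in C^\infty([0,T];\R^d),\quad p(T)=0,
\]
with unknown costs $k_{ij}$ and a schedule $p$ announced at time zero. Let $V(p)$ be the supremum of \eqref{profit} over all strategies. We call
\[
R(p)=V(p)-V(0)
\]
the \emph{response} of the \emph{model} $\mathbf M=(N,X_0,\Hc,\psi,k,g)$. The inverse problem is to recover $\mathbf M$ from $R$. Neither the input nor the output involves the variable $x$.

\subsection{Assumptions}
Let $C_b^\infty$ denote the smooth functions which are bounded together with each of their derivatives. We assume that $\eta$ is Borel measurable and smooth in $(x,t)$, and that
\begin{equation}\label{smooth}
\begin{gathered}
a,\ \sigma,\ \psi_i,\ k_{ij},\ g_i\in C_b^\infty,\qquad \int\min\{|z|^2,1\}\,\nu(dz)<\infty,\\
|\partial^\alpha_{x,t}\eta(x,t,z)|\le C_\alpha\min\{|z|,1\}\quad\text{for every multi-index }\alpha.
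\end{gathered}
\end{equation}
No ellipticity is required. The costs may have either sign. We assume that $k_{ii}=0$ and that, for some $\kappa>0$,
\begin{equation}\label{tri}
\gamma_{ijl}:=k_{ij}+k_{jl}-k_{il}\ge\kappa\quad\text{whenever } i\ne j\text{ and }j\ne l.
\end{equation}
In particular the round trip costs $\ell_{ij}=k_{ij}+k_{ji}$, $i\neq j$, are at least $\kappa$. At the terminal time we assume
\begin{equation}\label{term}
g_i\ge g_j-k_{ij}(\cdot,T)\quad\text{for all }i,j.
\end{equation}
Part of the results needs one of the following conditions.
\begin{enumerate}
\item[(A)] The round trip cost $\ell_{12}$ does not depend on $x$.
\item[(B)] There are no jumps, that is, $\nu=0$.
\end{enumerate}
By relabelling, any pair of modes can serve in (A). The other round trip costs may depend on $x$, and $\ell_{12}$ need not be known.

\subsection{Statement of main results}
There are two evident obstructions to uniqueness. One is a change of state variable. The other is the group of \emph{gauge transformations}, generated by
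\begin{equation}\label{gauge}
(\psi_i,\ k_{ij},\ g_i)\mapsto(\psi_i-\Hc\phi_i,\ k_{ij}-\phi_i+\phi_j,\ g_i+\phi_i(\cdot,T)),\qquad\phi_i\in C_b^\infty,
\end{equation}
and by the addition of a common function to all $\psi_i$ or to all $g_i$. These transformations preserve $R$. Each orbit has exactly one element with $k_{i1}=0$ for all $i$ and $\psi_1=g_1=0$, namely the \emph{normal form}
\[
\hat k_{ij}=\gamma_{ij1},\qquad \hat\psi_i=\psi_i-\psi_1-\Hc k_{i1},\qquad \hat g_i=g_i-g_1+k_{i1}(\cdot,T).
\]
For $m\ge0$ we set
\[
O_m=(\hat k,\ \hat\psi,\ \Hc\hat\psi,\ \dots,\ \Hc^m\hat\psi).
\]
We compare two models $\mathbf M$, $\mathbf M'$ having the same $d$, $T$ and $i_0$, but possibly different dimensions. The distance between their responses is
\[
\e=\sup_p\frac{|R(p)-R'(p)|}{1+\int_0^T|\dot p|\,dt}.
\]

\begin{theorem}\label{T1}
Let $\mathbf M$ and $\mathbf M'$ satisfy \eqref{smooth}--\eqref{term}. Let $O=\hat k$ or, if both models satisfy {\rm(A)} or both satisfy {\rm(B)}, let $O=O_m$ with any $m\ge0$. For every $n\ge1$ there are $C,\theta>0$ such that, for all $t_1,\dots,t_n\in[0,T]$,
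\[
\mathcal W_1\Bigl(\operatorname{Law}\bigl(O(X_{t_r},t_r)\bigr)_{r\le n},\ \operatorname{Law}\bigl(O'(X'_{t_r},t_r)\bigr)_{r\le n}\Bigr)\le C\e^\theta,
\]
where $\mathcal W_1$ is the Wasserstein distance. The constants depend only on $n$, $m$, $d$, $T$, $\kappa$, the dimensions and the bounds in \eqref{smooth}. In particular, if $R=R'$, then the processes $O(X_t,t)$ and $O'(X'_t,t)$ have the same law.
\end{theorem}

To pass from this law to the model itself we need a definition.

\begin{definition}\label{equiv}
The models $\mathbf M$ and $\mathbf M'$ are \emph{equivalent} if for each $t\in[0,T]$ there is a Borel injection $\Phi_t$, from a Borel set carrying the law of $X_t$ into $\R^{N'}$, such that $(\Phi_t(X_t))_t$ has the finite-dimensional distributions of $X'$ and, for each $t$, almost surely,
\[
(\hat k,\hat\psi)(X_t,t)=(\hat k',\hat\psi')(\Phi_t(X_t),t),\qquad \hat g(X_T)=\hat g'(\Phi_T(X_T)).
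\]
\end{definition}

\begin{theorem}\label{T2}
Let $\mathbf M$, $\mathbf M'$ and $O$ be as in Theorem \ref{T1}. Assume that, for every $t$, the maps $O(\cdot,t)$ and $O'(\cdot,t)$ are injective on the supports of the laws of $X_t$ and $X'_t$ respectively.
\begin{enumerate}
\item $R=R'$ if and only if $\mathbf M$ and $\mathbf M'$ are equivalent.
\item Suppose that $R=R'$, that for $t>0$ the supports are fixed closed (compact, boundaryless) submanifolds $M$, $M'$, and that $O(\cdot,t)|_M$, $O'(\cdot,t)|_{M'}$ are embeddings for all $t$. Then $\Phi_t$ can be taken to be a diffeomorphism $M\to M'$, smooth in $t$, and
\[
\Hc\tilde\varphi(x,t)=(\Hc'\varphi)(\Phi_t(x),t)\quad\text{on }M\times[0,T]
\]
whenever $\varphi,\tilde\varphi\in C_b^\infty$ and $\tilde\varphi(x,t)=\varphi(\Phi_t(x),t)$ on $M\times[0,T]$.
\end{enumerate}
\end{theorem}

Some separation hypothesis is necessary, since adjoining an independent factor which enters none of the data leaves $R$ unchanged. The next result shows that the hypothesis is generic, whatever the operator. Put $\vartheta(x)=(\frac\pi2+\arctan x_r)_{r\le N}$.

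\begin{theorem}\label{T3}
Let $\mathbf M$ satisfy \eqref{smooth}--\eqref{term}.
\begin{enumerate}
\item Let $m\ge2N+1$. For almost every $(b_0,\dots,b_m)\in(\R^N)^{m+1}$, adding $\sum_{n=0}^mt^n\,b_n\cdot\vartheta(x)$ to $\psi_2$ makes $O_m(\cdot,t)$ an injective immersion of $\R^N$ for all $t\in[0,T]$.
\item Let $(d-1)^2\ge2N+2$. For almost every choice of small vectors $b_{ij}\in(0,\infty)^N$, $j\notin\{1,i\}$, adding $b_{ij}\cdot\vartheta(x)$ to $k_{ij}$ makes $\hat k(\cdot,t)$ an injective immersion of $\R^N$ for all $t\in[0,T]$.
\end{enumerate}
\end{theorem}

Thus, with two modes and constant costs, the response at a single point generically reveals a hidden jump-diffusion of any dimension.

\begin{remark}
The regulator need not observe profits. Suppose that an optimal strategy is played for each schedule, and let $\mathcal B(p)$ be the expected net subsidy paid. Then $\mathcal B(\lambda p)/\lambda$ is a subgradient of the convex function $\lambda\mapsto V(\lambda p)$, so $R(p)=\int_0^1\mathcal B(\lambda p)\,d\lambda/\lambda$. The regulator's own expected bill therefore determines $R$.
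\end{remark}

\begin{remark}
Negative costs are essential. Let $i_0=1$, $g=0$ and $\psi_1\ge\psi_j$ for all $j$. For every schedule which keeps all $c_{ij}$ non-negative it is optimal never to switch, and $R(p)=0$ regardless of $\Hc$.
\end{remark}

\begin{remark}
If there are jumps and every round trip cost depends on $x$, we do not know whether $R$ always determines the law of $\hat\psi(X_t,t)$. The regulator can, however, enforce (A) by offering mode 1 under two tariffs, with a fixed fee $\kappa/2$ for changing tariff. This adds a copy of mode 1, and \eqref{tri} persists with $\kappa/2$ in place of $\kappa$. Hence, for every model satisfying \eqref{smooth}--\eqref{term}, the response of the enlarged model determines the law of $O_m(X_t,t)$ for all $m$.
\end{remark}

\begin{remark}
Injectivity of $O_m$ is an observability condition in the spirit of \cite{HK}, and it can hold for time-independent data. For instance, consider an operator of Kolmogorov type with $N=2$ and $dX^1_t=b(X^2_t)\,dt$, and let $\hat\psi_2=f(x_1)$. Then $\Hc\hat\psi_2=f'(x_1)b(x_2)$, so $O_1$ is injective if $f'>0$ and $b$ is injective.
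\end{remark}

\subsection{The results in relation to the literature}
The direct problem for non-local switching systems is treated in \cite{BJK,HZ}, and with signed state-dependent costs in \cite{LNO,LOO}. A probabilistic treatment of signed costs is given in \cite{Ma}. These works take the operator and the data as known. We use stronger regularity and triangle conditions than \cite{LNO,LOO}, and we argue directly with the control problem.

Transfers depending on time alone were studied by Kruse and Strack \cite{KS}. For a known one-dimensional diffusion, they find the transfer which makes a prescribed stopping rule optimal. Ekstr\"om and Hobson \cite{EH} recover a one-dimensional time-homogeneous diffusion from perpetual American option prices, the payoffs being known functions of the state. Inverse problems for the classical and the fractional obstacle problem are considered in \cite{CLLOZ,UZ}.

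In econometrics, dynamic choice models with persistent hidden states have been identified in discrete time from individual histories of choices and observed states \cite{KaS,HS}. The gauge \eqref{gauge} is familiar in that setting \cite{AS,LL} and in reinforcement learning \cite{NHR}. We are not aware of an earlier result which recovers the path law of the hidden data of a switching problem, or its generator, from a scalar response to state-independent subsidies.

Three ingredients of the proofs have well-known precedents. Laws are recovered from piecewise linear payoffs, as by Breeden and Litzenberger \cite{BL}. Products are generated by differentiating a nonlinearity, as in higher order linearization \cite{KLU}. Theorem \ref{T3} is a dimension count as in \cite{SYC}.

The main new step is an induction on reweighted measures. The response gives the expectation of the slack $S$ in an obstacle constraint, whatever the later part of the schedule. Rapid oscillations of $p$ truncate $S$. Suitable combinations of truncations give the expectation of $WS$, where $W$ is a function of the current costs or payoffs. This is the original measurement for the measure $W\,dP$, so the step can be repeated at later times.

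\subsection{Plan of the paper}
Section \ref{s2} collects facts about the control problem on short time intervals. Theorem \ref{T1} is proved in Section \ref{s3}, and Theorems \ref{T2} and \ref{T3} in Section \ref{s4}.

\section{Preliminaries}\label{s2}

\subsection{Notation and normalization}
We write $E_s=E[\,\cdot\,|\F_s]$ and, for a function $\phi$ of $(x,t)$, $\phi(t)=\phi(X_t,t)$. Likewise $g$ stands for $g(X_T)$. On $\R^d$ we use the maximum norm and the coordinatewise order. The letters $C,c,\theta$ denote positive constants with the dependence stated in Theorem \ref{T1}, not necessarily the same at each occurrence. The notation $\mathcal O(\cdot)$ refers to such constants.

By \eqref{smooth} and Taylor's formula, $\Hc$ maps $C_b^\infty$ into itself. For $\phi\in C_b^\infty$ the process $\phi(t)-\int_0^t\Hc\phi(r)\,dr$ is a bounded martingale (Dynkin's formula). Applied to $\phi$ and $\phi^2$, this gives
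\begin{equation}\label{cont}
E|\phi(t)-\phi(s)|\le C_\phi|t-s|^{1/2}.
\end{equation}
The driving noise has no fixed jump times, so $\F_{t-}=\F_t$ for $t>0$. Consequently
\begin{equation}\label{left}
E_sY\to Y\ \text{ in }L^1\text{ as }s\uparrow t,\qquad Y\in L^1(\F_t).
\end{equation}

Dynkin's formula between consecutive switches shows that \eqref{gauge} changes the profit of every strategy by the same constant $E\phi_{i_0}(X_0,0)$. Hence gauge transformations preserve $R$. They also preserve \eqref{smooth}--\eqref{term}. \emph{Until the proof of Theorem \ref{T3}, both models are taken in normal form}, and we drop the hats. Fix $K\ge1$ bounding $|\psi_i|$, $|k_{ij}|$ and $|\Hc k_{ij}|$ in both models, and put
\[
\rho=\kappa/3,\qquad\Delta=\rho/(9K).
\]

\subsection{The value operator}
For a bounded $\F_t$-measurable vector $Z\in\R^d$, define the projection and the \emph{slacks} by
\[
(\Pi_tZ)_i=\max_j\,(Z_j-k_{ij}(t)),\qquad S_{ij}=S_{ij}(Z)=Z_i-Z_j+k_{ij}(t).
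\]
We call $Z$ \emph{feasible} if all $S_{ij}\ge0$, that is, if $\Pi_tZ=Z$. We call it \emph{interior} if $S_{ij}\ge\rho$ for all $i\ne j$. By \eqref{tri}, $\Pi_tZ$ is always feasible. Note that
\begin{equation}\label{add}
S_{ij}+S_{jl}=S_{il}+\gamma_{ijl}.
\end{equation}
In particular $0\le S_{ij}\le\ell_{ij}\le2K$ for feasible $Z$.

For a bounded measurable $q:[0,T]\to\R^d$, a feasible $Z$ at time $t$ and $s\le t$, let
\[
(\T^q_{s,t}Z)_i=\operatorname*{ess\,sup}E_s\Bigl[\int_s^t(\psi_{\mu_r}+q_{\mu_r})(r)\,dr-\sum_{n\le\nn}k_{i_{n-1}i_n}(\tau_n)+Z_{\mu_t}\Bigr],
\]
the supremum being over strategies on $[s,t]$ which start in mode $i$.

\begin{lemma}\label{short}
Let $0<\delta=t-s\le\Delta$ and let $Z$ be feasible at time $t$.
\begin{enumerate}
\item If $q=v/\delta$ on $[s,t]$, where $v\in\R^d$, then
\[
\Pi_s(E_sZ+v)-K\delta\le\T^q_{s,t}Z\le E_s\Pi_t(Z+v)+3K\delta.
\]
\item If $Z$ is interior, then $\T^0_{s,t}Z=E_s\bigl[Z+\int_s^t\psi(r)\,dr\bigr]$.
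\end{enumerate}
\end{lemma}

\begin{proof}
For the lower bound in (1), switch at most once, at time $s$. For the lower bound in (2), do not switch.

For the upper bounds, fix a strategy starting in mode $i$ and put $l=\mu_t$. By Dynkin's formula at each $\tau_n$, evaluating all switching costs at time $t$ changes the conditional profit by at most $K\delta E_s\nn$. Grouping the steps in consecutive pairs and using \eqref{tri}, we see that a chain of $n$ switches from $i$ to $l$, priced at time $t$, costs at least
\begin{equation}\label{chain}
k_{il}(t)+\kappa\lfloor n/2\rfloor .
\end{equation}

In case (1), let $j$ be a visited mode with the largest $v_j$. Apply \eqref{chain} to the parts of the chain before and after a visit to $j$. The conditional profit is then at most the conditional expectation of
\[
K\delta+v_j-k_{ij}(t)+Z_l-k_{jl}(t)+K\delta\nn-\tfrac\kappa2(\nn-2)^+ .
\]
Since $Z_l-k_{jl}(t)\le Z_j$ and $K\delta\le\kappa/2$, this expression is at most $(\Pi_t(Z+v))_i+3K\delta$.

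In case (2), compare with the strategy which never switches. On $\{\nn\ge1\}$ the gain, including the repricing error, is at most
\[
(\nn+2)K\delta-S_{il}-\kappa\lfloor\nn/2\rfloor.
\]
Either $S_{il}\ge\rho$, or $l=i$ and $\nn\ge2$. In both cases the gain is at most $3\nn K\delta-\rho\nn/3\le0$.
\end{proof}

Splitting a strategy over short intervals and using Lemma \ref{short} with $v=0$ shows that $\T^q_{s,t}Z$ is bounded for all $s\le t$. It is feasible, since one may switch at time $s$. The conditional profits are directed upwards and strategies can be concatenated, so the usual dynamic programming argument gives $\T^q_{r,t}=\T^q_{r,s}\T^q_{s,t}$. Directly from the definition,
\begin{equation}\label{contr}
|\T^q_{s,t}Z-\T^{\tilde q}_{s,t}\tilde Z|\le E_s|Z-\tilde Z|+\int_s^t|q-\tilde q|\,dr.
\end{equation}

Set $Z^q(t)=\T^q_{t,T}g$. If $q=-\dot p$, then along every strategy
\[
\sum_{n\le\nn}(p_{i_n}-p_{i_{n-1}})(\tau_n)=\int_0^Tq_{\mu_r}(r)\,dr-p_{i_0}(0).
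\]
Therefore
\begin{equation}\label{VZ}
V(p)=EZ^q_{i_0}(0)-p_{i_0}(0).
\end{equation}
Together with \eqref{contr}, this gives $|R(p)|\le2\int_0^T|\dot p|$, and so $\e\le4$.

\section{Stability: proof of Theorem \ref{T1}}\label{s3}

\noindent We work on the disjoint union $\Omega\sqcup\Omega'$ of the two probability spaces. A random variable is thus a pair $Y=(Y|_\Omega,Y|_{\Omega'})$. The symbols $k(t)$, $\psi(t)$, $E_s$, $\Pi_t$ and $\T$ refer on each part to the corresponding model. We put
\[
\av{Y}=E[Y|_\Omega]-E'[Y|_{\Omega'}],\qquad\|Y\|_{L^1}=E|Y|+E'|Y|.
\]
With $V_0=V(0)-V'(0)$, formula \eqref{VZ} yields
\begin{equation}\label{data}
|\av{Z^q_{i_0}(0)}-V_0|\le\e\Bigl(1+\int_0^T|q|\,dt\Bigr)
\end{equation}
for smooth $q$. By \eqref{contr}, the same holds for all bounded measurable $q$.

\subsection{States and signals}

\begin{definition}
A \emph{state} at time $t\in(0,T]$ is a vector obtained in finitely many steps from the following rules, which also assign it a \emph{size}.
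\begin{enumerate}
\item $g$ is a state at time $T$, of size 1.
\item (Kick.) If $Z$ is a state at time $t$ of size $n$ and $v\in\R^d$, then $\Pi_t(Z+v)$ is a state at time $t$ of size $n+1+|v|$.
\item (Wait.) If $Z$ is a state at time $t$ of size $n$, interior in both models, and $0<s<t\le s+\Delta$, then $E_s[Z+\int_s^t\psi\,dr]$ is a state at time $s$ of size $n+1$.
\end{enumerate}
For $i\ne j$, an \emph{$(i,j)$-signal} is the slack $S_{ij}$ of a state. It inherits the time and the size of that state.
\end{definition}

All states are feasible, by Lemma \ref{short}(2) in the case of waiting. Hence all signals take values in $[0,2K]$.

\begin{lemma}\label{attain}
If $Z$ is a state at time $t\le\Delta$ of size $n$, then $|\av{Z_{i_0}}-V_0|\le\e n+Ct$.
\end{lemma}

\begin{proof}
We first show by induction that every state, at any time $t$ and of any size $n$, is the $L^1$ limit of a sequence $\zeta_m=Z^{q_m}(t_m)$, where
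\[
0<t_m\le t,\qquad t_m\to t,\qquad \int_{t_m}^T|q_m|\,dr\le n-1.
\]
This is clear for $g$. Suppose it holds for $Z$.

For a kick, choose $s_m<t_m$ with $s_m\to t$, and redefine $q_m=v/(t_m-s_m)$ on $[s_m,t_m]$. Lemma \ref{short}(1) places $Z^{q_m}(s_m)$, up to errors tending to zero, between
\[
\Pi_{s_m}(E_{s_m}\zeta_m+v)\quad\text{and}\quad E_{s_m}\Pi_{t_m}(\zeta_m+v).
\]
Both tend to $\Pi_t(Z+v)$ in $L^1$, by \eqref{cont} and \eqref{left}.

For a wait, redefine $q_m=0$ on $[s,t_m]$. By Lemma \ref{short}(2) and \eqref{left}, $\T^0_{t_m,t}Z\to Z$. By \eqref{contr},
\[
Z^{q_m}(s)-\T^0_{s,t}Z=\T^0_{s,t_m}\zeta_m-\T^0_{s,t_m}\T^0_{t_m,t}Z\to0,
\]
and $\T^0_{s,t}Z$ is the new state. This completes the induction.

If $t\le\Delta$, put $q_m=0$ on $[0,t_m]$. Lemma \ref{short}(1) with $v=0$ gives $|Z^{q_m}(0)-E_0\zeta_m|\le3Kt$. Now use \eqref{data} and let $m\to\infty$.
\end{proof}

The \emph{$(i,j)$-kick by $\alpha$} is the kick with $v_i=\alpha$, $v_j=0$ and all other entries equal to $-3K$. Because $Z$ is feasible, the other modes can be dropped from the maximum defining $\Pi_t$. The new state is therefore
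\begin{equation}\label{kick}
\tilde Z_l=Z_j-k_{lj}+(S_{ij}+\alpha-\gamma_{lij})^+,\qquad l=1,\dots,d.
\end{equation}
We have $\gamma_{iij}=0$, $\gamma_{jij}=\ell_{ij}$ and $\ell_{ij}-\gamma_{lij}=\gamma_{lji}\ge0$. Hence the new slacks satisfy
\begin{equation}\label{slack}
\tilde S_{ij}=\min\{(S_{ij}+\alpha)^+,\ell_{ij}\},\qquad\tilde S_{li}=(\gamma_{lij}-\tilde S_{ij})^+,\qquad\min\{\tilde S_{li},\tilde S_{lj}\}=0 .
\end{equation}

Let $\mathcal R=[-3K,3K]\times[0,3K]$. The next lemma moves a truncated signal backwards in time.

\begin{lemma}\label{move}
Let $j\ne1$, let $S$ be a $(j,1)$-signal at time $t$ of size $n$, and let $0<s<t\le s+\Delta$. For $(\alpha,\beta)\in\mathcal R$ put
\[
U_{\alpha,\beta}=\min\{S-\alpha,\ \ell_{j1}(t)-2\rho-\beta\}^+ .
\]
Then $\rho+U_{\alpha,\beta}$ is the $(j,1)$-slack of an interior state at time $t$, and
\begin{equation}\label{moved}
\rho+E_s\int_s^t\psi_j(r)\,dr+E_sU_{\alpha,\beta}
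\end{equation}
is a signal at time $s$. Both have size at most $n+C$.
\end{lemma}

\begin{proof}
Apply the $(j,1)$-kicks by $2\rho+\beta-\alpha$, by $-2\rho-\beta$ and by $\rho$, in this order. By \eqref{slack}, the first two produce $U_{\alpha,\beta}$. The third produces $S_{j1}=\rho+U_{\alpha,\beta}\in[\rho,\ell_{j1}-\rho]$.

For $l\notin\{1,j\}$, one of $S_{lj}$ and $S_{l1}$ now vanishes. So \eqref{add} and \eqref{tri} give $S_{il}\ge3\rho$ for all $i\ne l$. A fourth kick, adding $\rho$ to every coordinate $l\notin\{1,j\}$, therefore involves no projection and gives an interior state. Now wait until time $s$. Since $k_{j1}=0$ and $\psi_1=0$, the resulting $(j,1)$-slack is \eqref{moved}.
\end{proof}

Note that $U_{2K,\beta}=0$. Repeated use of the lemma shows that at every time $t\in(0,T]$ there is a state of size at most $C$, and that the constant $\rho$ is a signal of size at most $C$.

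For a bounded complex random variable $W$ we define the seminorms
\[
\|W\|_t^{ij}=\sup\frac{|\av{WS}|}{n},\qquad\|W\|_t=\max_{i\ne j}\|W\|^{ij}_t,
\]
where the supremum is over all $n$ and all $(i,j)$-signals $S$ at time $t$ of size $n$. They measure how well later subsidies distinguish the two models after both have been reweighted by $W$. By the preceding observations,
\begin{equation}\label{triv}
c\,|\av W|\le\|W\|_t\le2K\|W\|_{L^1}.
\end{equation}

\subsection{Recovering the costs}
The following identity converts truncations into arbitrary test functions.

\begin{lemma}\label{clamp}
Let $\xi$, $\zeta$ be random variables with $|\xi|\le2K$ and $\rho\le\zeta\le2K$. Then, for $\phi\in C^3(\mathcal R)$,
\[
|\av{W\phi(\xi,\zeta)}|\le C\|\phi\|_{C^3}\sup_{(\alpha,\beta)\in\mathcal R}\bigl|\av{W\min\{\xi-\alpha,\zeta-\beta\}^+}\bigr| .
\]
\end{lemma}

\begin{proof}
After multiplication by a fixed cutoff, $\phi$ has compact support in the interior of $\mathcal R$. We have $\min\{x-\alpha,y-\beta\}^+=\int_0^\infty1_{\{\alpha<x-r\}}1_{\{\beta<y-r\}}\,dr$, and hence
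\begin{multline*}
\iint\min\{x-\alpha,y-\beta\}^+\,\partial_1\partial_2(\partial_1+\partial_2)\phi(\alpha,\beta)\,d\alpha\,d\beta\\
=\int_0^\infty(\partial_1+\partial_2)\phi(x-r,y-r)\,dr=\phi(x,y).
\end{multline*}
The claim follows from Fubini's theorem.
\end{proof}

From now on, $C^3$ norms are taken over a fixed, sufficiently large bounded set.

\begin{lemma}\label{transfer}
Let $l\ne i$, $i\ne j$, and let $S$ be an $(i,j)$-signal at time $t$ of size $n$. For every $C^3$ function $\chi$ of one variable,
\begin{align}
\|W\|_t&\le C\|W\|_t^{ij},\label{pairs}\\
|\av{W\chi(S)}|&\le Cn\|\chi\|_{C^3}\|W\|_t,\label{nonlin}\\
\|W\chi(\gamma_{lij}(t))\|_t&\le C\|\chi\|_{C^3}\|W\|_t.\label{mult}
\end{align}
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_{lij}(t)\in[\kappa,2K]$. For $(\alpha,\beta)\in\mathcal R$, apply the $(i,j)$-kicks by $\alpha-\beta$ and then by $\beta$. By \eqref{slack}, the $(i,j)$-slack becomes $\min\{\max\{S+\alpha,\beta\},\ell_{ij}\}$, and the $(l,i)$-slack becomes
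\[
\min\{\gamma-S-\alpha,\ \gamma-\beta\}^+ .
\]
This is an $(l,i)$-signal of size at most $Cn$. Lemma \ref{clamp} with $\xi=\gamma-S$ and $\zeta=\gamma$ gives
\begin{equation}\label{joint}
|\av{W\phi(S,\gamma)}|\le Cn\|\phi\|_{C^3}\|W\|^{li}_t .
\end{equation}

Taking $\phi(x,y)=x$ we get $\|W\|_t^{ij}\le C\|W\|_t^{li}$. Any ordered pair can be reached from any other in at most two moves $(l,i)\to(i,j)$, so \eqref{pairs} follows. The choice $\phi(x,y)=\chi(x)$ gives \eqref{nonlin}. The choice $\phi(x,y)=x\chi(y)$, followed by \eqref{pairs} for the weight $W\chi(\gamma)$, gives \eqref{mult}.
\end{proof}

\begin{lemma}\label{prop}
Let $0<s<t\le T$ and let $W$ be $\F_s$-measurable. Then
\begin{equation}\label{forward}
\|W\|_t\le C\|W\|_s,\qquad\|1\|_t\le C\e .
\end{equation}
If $t-s\le\Delta$, then also $|\av{W\int_s^t\psi_j\,dr}|\le C\|W\|_s$ for every $j$.
\end{lemma}

\begin{proof}
Let $t-s\le\Delta$ and $j\neq1$, and use the notation of Lemma \ref{move}. Testing $W$ against \eqref{moved} with $\alpha=2K$ and $n\le C$, and using \eqref{triv}, gives the last assertion. For general $S$, subtract \eqref{moved} with $\alpha=2K$ from \eqref{moved} with arbitrary $\alpha$. As $W$ is $\F_s$-measurable, we get $|\av{WU_{\alpha,\beta}}|\le Cn\|W\|_s$.

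Lemma \ref{clamp} with $\xi=S$ and $\zeta=\ell_{j1}(t)-2\rho$ now gives $|\av{WS}|\le Cn\|W\|_s$. By \eqref{pairs}, this proves the first inequality for $t-s\le\Delta$. At most $T/\Delta+1$ iterations prove it in general.

Finally let $Z$ be a state at time $s\le\Delta$, and let $j\ne i_0$. Kick by $3K$ times the $j$th unit vector. The new state satisfies $\tilde Z_{i_0}=Z_j+3K-k_{i_0j}$, so $S_{i_0j}=Z_{i_0}-\tilde Z_{i_0}+3K$. Since $\av1=0$, Lemma \ref{attain} and \eqref{pairs} give $\|1\|_s\le C(\e+s)$. Hence $\|1\|_t\le C(\e+s)$, and we let $s\downarrow0$.
\end{proof}

\subsection{Recovering the payoffs}
In this subsection both models satisfy (A), or both satisfy (B). In case (A), $f$ denotes one of the functions $\psi_2-\psi_j$, $j\ne2$. In case (B), it denotes one of the functions $\psi_j$, $j\ne1$. Since $\psi_1=0$, in either case these functions span all the $\psi_i$.

\begin{lemma}\label{payoff}
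Let $0<s<t\le T$ with $\delta=t-s\le\Delta$, and put $I=E_s\int_s^tf(r)\,dr$. Let $W$ be $\F_s$-measurable with $|W|\le1$, and put $\omega=\|W\|_s+\e$. For every $\lambda\in\R$ and $L\ge1$,
\[
\|We^{\ii\lambda I}\|_t\le C_L(1+|\lambda|)^5\bigl(\delta^{-3}\omega^{1/2}+\delta^L\bigr)+C\delta^{1/3}.
\]
\end{lemma}

\begin{proof}
Note that $\omega\le C$. The proof only uses $\omega\ge\|W\|_s+\e$, so we may assume $\omega>0$.

\emph{Case} (A). We cut a signal into thin layers and linearize in each layer. Put $h=\omega^{1/2}$. We may assume that $h$ is smaller than a suitable constant, for otherwise \eqref{triv} gives the claim.

The variable $\ell_{12}(t)$ equals a constant $\ell$ on $\Omega$ and a constant $\ell'$ on $\Omega'$. It is the sum $S_{12}+S_{21}$ of two signals of bounded size, so $|\ell-\ell'|\le C\e$ by \eqref{forward}. Let $S$ be a $(2,1)$-signal at time $t$ of size $n$. Apply Lemma \ref{move} with $\beta=\ell-2\rho-h$ and $0\le\alpha\le2K$. Writing $U_\alpha=U_{\alpha,\beta}$, we have
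\begin{equation}\label{layer}
U_\alpha=\min\{S-\alpha,h\}^++\mathcal O(\e),\qquad0\le U_\alpha\le2h\le\rho .
\end{equation}

For $l\ne2$ we have $\rho+U_\alpha\le\kappa\le\gamma_{l21}$. So \eqref{kick} shows that the interior state constructed in Lemma \ref{move} equals $(0,\rho+U_\alpha,\rho,\dots,\rho)$, up to a term common to all coordinates. After waiting until time $s$, its $(2,j)$-slack is $Y+E_sU_\alpha$, where
\[
Y=I+k_{2j}(s)+\rho1_{\{j=1\}} .
\]
Let $\tilde W=We^{-\ii\lambda(Y-I)}$. Since $k_{21}=0$ and $k_{2j}=\gamma_{2j1}$ for $j\ge3$, estimate \eqref{mult} gives $\|\tilde W\|_s\le C(1+|\lambda|)^3\omega$.

Put $\chi(y)=\int_0^ye^{\ii\lambda r}dr$. By \eqref{nonlin},
\[
|\av{\tilde W\chi(Y+E_sU_\alpha)}|\le Cn(1+|\lambda|)^5\omega .
\]
Subtract the case $\alpha=2K$, in which $U_\alpha=0$, and use
\[
\chi(Y+E_sU_\alpha)-\chi(Y)=e^{\ii\lambda Y}E_sU_\alpha+\mathcal O(|\lambda|h^2).
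\]
We obtain $|\av{We^{\ii\lambda I}U_\alpha}|\le Cn(1+|\lambda|)^5\omega$. Now sum over the $\mathcal O(1/h)$ values $\alpha=0,h,2h,\dots$ in $[0,2K]$. By \eqref{layer}, $\sum_\alpha U_\alpha=S+\mathcal O(\e/h)$. Hence
\[
|\av{We^{\ii\lambda I}S}|\le Cn(1+|\lambda|)^5\omega^{1/2},
\]
and \eqref{pairs} completes this case.

\emph{Case} (B). Here we use that a diffusion is very unlikely to leave a sublevel set of a signal in a short time.

In each model, a state of size $n$ is a $Cn$-Lipschitz function of $X_t$. Indeed, a kick adds at most $C$ to the Lipschitz constant. A wait of length $\delta'$ multiplies it by at most $e^{C\delta'}$ and adds at most $C$, by the Markov property and the Gronwall estimate for solutions with different initial points. The total waiting time is at most $T$.

Let $S$ be a $(j,1)$-signal at time $t$ of size $n$, and put $\bar S=E_sS$ and $h=n\delta^{1/3}$. If $h\ge c$, then trivially $|\av{We^{\ii\lambda I}S}|\le Cn\delta^{1/3}$. So assume that $h$, and with it $\delta$, is small. As $\nu=0$ and the coefficients are bounded, $E_s|X_t-X_s|^r\le C_r\delta^{r/2}$ for all $r\ge2$. Thus $E_s|S-\bar S|^r\le C_rn^r\delta^{r/2}$, and Markov's inequality gives
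\[
P(|S-\bar S|>h\,|\,\F_s)\le\min\{\tfrac12,\ C_L\delta^{L+1}\}.
\]
For $0\le\alpha\le2K$ let $U_\alpha=U_{\alpha,0}$ be as in Lemma \ref{move}. Since $h\le\rho$, it follows that
\[
E_sU_\alpha\le C_L\delta^{L+1}\ \text{ on }\{\bar S<\alpha-2h\},\qquad E_sU_\alpha\ge h/2>3K\delta\ \text{ on }\{\bar S>\alpha+2h\}.
\]

Let $\chi(y)=e^{\ii\lambda y}\chi_0(y/(K\delta))$, where $\chi_0$ is a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Recall that $|I|\le K\delta$. Outside $\{|\bar S-\alpha|\le2h\}$ we therefore have
\[
\bigl|\chi(I+E_sU_\alpha)-e^{\ii\lambda I}1_{\{\bar S<\alpha\}}\bigr|\le C_L(1+|\lambda|)\delta^L .
\]
Since $\chi(I)=e^{\ii\lambda I}$, integration in $\alpha$ gives
\[
\Bigl|e^{\ii\lambda I}\bar S-\int_0^{2K}\bigl(\chi(I)-\chi(I+E_sU_\alpha)\bigr)d\alpha\Bigr|\le Ch+C_L(1+|\lambda|)\delta^L .
\]
Both $\rho+I$ and $\rho+I+E_sU_\alpha$ are signals at time $s$ of size at most $Cn$. By \eqref{nonlin},
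\[
|\av{We^{\ii\lambda I}S}|\le Cn(1+|\lambda|)^3\delta^{-3}\omega+Cn\delta^{1/3}+C_L(1+|\lambda|)\delta^L .
\]
Again \eqref{pairs} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Let $A$ be a $C_b^\infty$ function of $(x,t)$, given in each of the two models. We call $A$ \emph{readable} if there are $C$ and $\theta\in(0,1]$ such that
\[
\|We^{\ii\lambda A(s)}\|_t\le C\Bigl(\frac{1+|\lambda|}{t-s}\Bigr)^C(\|W\|_s+\e)^\theta
\]
whenever $0<s<t\le T$, $\lambda\in\R$, and $W$ is $\F_s$-measurable with $|W|\le1$. This estimate can be iterated. If $A_0,\dots,A_{r-1}$ are readable, $0<s_0<\dots<s_r\le T$ have gaps at least $\delta$, and $W$ is $\F_{s_0}$-measurable with $|W|\le1$, then
\begin{equation}\label{iter}
\Bigl\|W\prod_{n<r}e^{\ii\lambda_nA_n(s_n)}\Bigr\|_{s_r}\le C\Bigl(\frac{1+|\lambda|}{\delta}\Bigr)^C(\|W\|_{s_0}+\e)^\theta,
\end{equation}
with new constants depending on $r$.

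\emph{Step 1: the costs are readable.} Each $k_{ij}$ either vanishes or equals $\gamma_{ij1}$ with $i\ne j\ne1$. So it is readable by \eqref{mult} and \eqref{forward}. This uses neither (A) nor (B).

\emph{Step 2: under {\rm(A)} or {\rm(B)}, each $A_m=\Hc^mf$ is readable.} We use induction on $m\ge0$, assuming that $A_0,\dots,A_{m-1}$ are readable. Fix $s<t$ and $W$, and put $\omega=\|W\|_s+\e$. For $0<\delta\le c(t-s)$ define
\[
s_n=s+n\delta^{2m+2}\quad(0\le n\le m),\qquad I=E_{s_m}\int_{s_m}^{s_m+\delta}f(r)\,dr .
\]
Here $c$ is so small that $\delta\le\Delta$ and $s_m+\delta<t$. Repeated use of Dynkin's formula gives
\[
I=\sum_{n=0}^m\frac{\delta^{n+1}}{(n+1)!}A_n(s_m)+\mathcal O(\delta^{m+2}).
\]
By \eqref{cont}, moving a time within $[s,s_m]$ causes an $L^1$ error $\mathcal O(\delta^{m+1})$. Hence
\[
\tilde A=\frac{(m+1)!}{\delta^{m+1}}\Bigl(I-\sum_{n<m}\frac{\delta^{n+1}}{(n+1)!}A_n(s_n)\Bigr)
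\]
satisfies $\|\tilde A-A_m(s)\|_{L^1}\le C\delta$.

To estimate $\|We^{\ii\lambda\tilde A}\|_t$, apply \eqref{iter} to the factors involving $A_n(s_n)$, $n<m$. Then apply Lemma \ref{payoff} on $[s_m,s_m+\delta]$, with frequency $(m+1)!\,\delta^{-m-1}\lambda$ and $L=5m+6$. Finally use \eqref{forward} to reach time $t$. Replacing $\tilde A$ by $A_m(s)$ with the help of \eqref{triv}, we find
\[
\|We^{\ii\lambda A_m(s)}\|_t\le C(1+|\lambda|)^C\bigl(\delta^{-C}\omega^\theta+\delta^{1/3}\bigr).
\]
Choose $\delta=c'(t-s)\omega^{\theta/(2C)}$, which is allowed for small $c'$ because $\omega$ is bounded. If $\omega=0$, let $\delta\downarrow0$ instead. This proves that $A_m$ is readable.

\emph{Step 3: conclusion.} Every coordinate of $O$ is a fixed linear combination of readable functions. Let $\mathbf O=(O(t_1),\dots,O(t_n))$. Then $\lambda\cdot\mathbf O$ is a sum of boundedly many terms $\lambda_rA_r(\tilde t_r)$, with $A_r$ readable and $|\lambda_r|\le C|\lambda|$.

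For small $\delta$, move the times $\tilde t_r$ by at most $C\delta$ so that they lie in $[\delta,T-\delta]$ and are $\delta$-separated. By \eqref{cont}, \eqref{triv}, \eqref{forward} and \eqref{iter} with $W=1$,
\[
|\av{e^{\ii\lambda\cdot\mathbf O}}|\le C(1+|\lambda|)^C\bigl(\delta^{-C}\e^\theta+\delta^{1/2}\bigr).
\]
Optimizing in $\delta$ gives $|\av{e^{\ii\lambda\cdot\mathbf O}}|\le C(1+|\lambda|)^C\e^\theta$, with a smaller $\theta$.

The vector $\mathbf O$ is bounded. Given a 1-Lipschitz function $F$ with $F(0)=0$, cut it off outside a fixed ball and mollify it at scale $h\in(0,1]$. Fourier inversion then gives
\[
|\av{F(\mathbf O)}|\le Ch+Ch^{-C}\e^\theta.
\]
Optimizing in $h$ and using Kantorovich duality proves the theorem. \hfill$\Box$

\section{Uniqueness: proof of Theorem \ref{T2} and Theorem \ref{T3}}\label{s4}

\subsection{Proof of Theorem \ref{T2}}
Assume first that $R=R'$, and let $M_t$, $M_t'$ be the supports of the laws of $X_t$, $X_t'$. The set $O'(M'_t,t)$ is $\sigma$-compact. On it, the inverse of $O'(\cdot,t)|_{M_t'}$ is Borel, being continuous on the image of each compact set. The same holds for $O$. Define
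\[
\Phi_t=\bigl(O'(\cdot,t)|_{M_t'}\bigr)^{-1}\circ O(\cdot,t)\quad\text{on }\{x\in M_t:\ O(x,t)\in O'(M'_t,t)\}.
\]
This is a Borel injection. By Theorem \ref{T1}, its domain carries the law of $X_t$, and $(\Phi_t(X_t))_t$ has the finite-dimensional distributions of $X'$. The costs correspond under $\Phi_t$, because they are coordinates of $O$.

It remains to match $\psi$ and $g$. Let $0<r<s\le T$ and $W=e^{\ii\lambda\cdot O(r)}$. As in Step 3 above, $W$ is an $L^1$ limit of products to which \eqref{iter} applies. Since $\e=0$, we get $\|W\|_s=0$.

By Lemma \ref{prop}, $\av{W\int_s^t\psi_j}=0$ when $0<t-s\le\Delta$. Also $\av{Wg_j}=0$, because $g_j=S_{j1}(g)$ is a signal at time $T$ for $j\neq1$. Dividing the first identity by $t-s$, and passing to the limit in both with \eqref{cont}, we obtain
\[
\av{e^{\ii\lambda\cdot O(t)}\psi_j(t)}=0\quad(0\le t\le T),\qquad\av{e^{\ii\lambda\cdot O(T)}g_j}=0 .
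\]
The first identity says that
\[
E\Bigl[e^{\ii\lambda\cdot O(X_t,t)}\bigl(\psi_j(X_t,t)-\psi_j'(\Phi_t(X_t),t)\bigr)\Bigr]=0\quad\text{for all }\lambda .
\]
As $X_t$ is a Borel function of $O(X_t,t)$, the difference in parentheses vanishes almost surely. The same argument applies to $g$. Thus the models are equivalent.

Conversely, let the models be equivalent. Fix $p$, put $q=-\dot p$, and consider grids $t_n=nh$ with $T/h$ an integer. Delay every switch of a given strategy to the next grid point. By Dynkin's formula, this changes its expected profit by at most $C_qhE\nn$. Hence $EZ^q_{i_0}(0)$ is the limit, as $h\to0$, of the values with switching restricted to the grid.

Up to an error $C_qh$, the restricted value is $E[z_0(X_0)_{i_0}]$, where $z_{T/h}=g$ and
\[
z_n(X_{t_n})=\Pi_{t_n}\Bigl(E\bigl[z_{n+1}(X_{t_{n+1}})\,\big|\,X_{t_n}\bigr]+h\psi(t_n)+hq(t_n)\Bigr).
\]
This is the discrete dynamic programming recursion combined with the Markov property. The variables $X_t$ and $\Phi_t(X_t)$ generate the same $\sigma$-field up to null sets, since $\Phi_t$ is a Borel injection. Backward induction therefore gives $z_n(X_{t_n})=z_n'(\Phi_{t_n}(X_{t_n}))$ almost surely. By \eqref{VZ}, $R=R'$. This proves (1).

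In the situation of (2), the compact sets $O(M,t)$ and $O'(M',t)$ are supports of the same law for $t>0$. They therefore coincide, and by continuity they also coincide for $t=0$. The embeddings $(x,t)\mapsto(O(x,t),t)$ and $(x',t)\mapsto(O'(x',t),t)$ thus have the same image. So the formula for $\Phi_t$ defines diffeomorphisms $M\to M'$, smooth in $t$.

For continuous $\chi$ on $M'$ and $0<s<t$, we have
\[
E[\chi(\Phi_s(X_s))\tilde\varphi(X_t,t)]=E'[\chi(X'_s)\varphi(X'_t,t)].
\]
Differentiating at $t=s+$ gives $\Hc\tilde\varphi(X_s,s)=(\Hc'\varphi)(\Phi_s(X_s),s)$ almost surely. By continuity, the identity holds on all of $M\times[0,T]$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}
We use the following observation. Let $G(b,y)\in\R^r$ be smooth, where $b\in\R^D$ and $y$ ranges over a manifold, possibly with boundary, of dimension less than $r$. Suppose that $b\mapsto G(b,y)$ is affine and onto for each $y$. Then, for almost every $b$, the map $G(b,\cdot)$ has no zero. Indeed, locally in $y$ one can solve $G=0$ for $r$ of the coordinates of $b$. The exceptional $b$ are thus covered by countably many smooth images of sets of dimension less than $D$.

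Let $F_b(x,t)$ denote $(\hat\psi_2,\dots,\Hc^m\hat\psi_2)$ in case (1), and $(\hat k_{ij})_{j\notin\{1,i\}}$ in case (2), computed after the perturbation. It is affine in $b$ and has $r\ge2N+2$ components. We apply the observation to
\[
F_b(x,t)-F_b(y,t)\quad(x\ne y),\qquad\text{and to}\qquad D_xF_b(x,t)v\quad(|v|=1).
\]
The parameter manifolds have dimensions $2N+1$ and $2N$, so only surjectivity has to be checked.

In case (2) this is immediate, because $\vartheta$ is an injective immersion and each component has its own vector $b_{ij}$. Small positive perturbations preserve \eqref{tri}, with a smaller $\kappa$, and \eqref{term}.

In case (1), fix $t_0$. The perturbations include all functions $\phi_n=(t-t_0)^n\,w\cdot\vartheta(x)$ with $0\le n\le m$ and $w\in\R^N$. Apart from the term $\partial_t$, the operator $\Hc$ commutes with multiplication by functions of $t$. Therefore
\[
\Hc^j\phi_n(\cdot,t_0)=0\quad(j<n),\qquad\Hc^n\phi_n(\cdot,t_0)=n!\,w\cdot\vartheta .
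\]
Choose $w$ with $w\cdot(\vartheta(x)-\vartheta(y))\ne0$, respectively $w\cdot D\vartheta(x)v\ne0$. The images of $\phi_0,\dots,\phi_m$ then form a triangular matrix with non-zero diagonal. This proves surjectivity and completes the proof. \hfill$\Box$

\end{document}
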